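# Asymptotic normality of the discretized maximum likelihood drift estimator can be logarithmically slow: sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ergodic diffusion $dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t$ with nonzero drift, Lipschitz coefficients and $1/|b(x)|=O(|x|^p)$, observed with step $1/n$ up to time $n^\alpha$, $0<\alpha<1$. If the invariant law has tail $O(R^{-r})$, then the discretized maximum likelihood estimator, with its usual nonrandom normalization, is within $O((\log n)^{-r/(2p+2)})$ of the normal law in the Kolmogorov distance. We construct smooth models in which this order is attained and, in a local minimax sense, cannot be improved by any estimator. Under the same assumptions, normalization by the observed information gives the order $n^{-\alpha/2}(\log n)^7$.

## 1 Introduction

Drift estimation for diffusion processes is a classical subject; see the monographs [3, 10, 11]. We deal with the equation
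$$dX_t=\theta a(X_t)\,dt+b(X_t)\,dW_t ,$$
in which $a$ and $b$ are known and $\theta$ is to be estimated.

In the ergodic case, the maximum likelihood estimator (MLE) based on a continuous record on $[0,T]$ is asymptotically normal and efficient [10]. For smooth coefficients, its discretization was studied by Yoshida [18]. Mishura [14] considered observations at the times $k/n$, $0\le k\le n^{1+\alpha}$, and proved strong consistency of the discretized MLE for bounded coefficients and $\alpha<1/2$. Ralchenko [16] proved its asymptotic normality for $0<\alpha<1$. He assumed that $a$ and $b$ are Lipschitz, that $1/|b|$ grows at most like $|x|^p$, and that the invariant law has all moments. He made no assumption on the speed of mixing.

The estimates of the error of normal approximation that are known to us need more. They concern the Ornstein–Uhlenbeck process [3, 4], or involve a rate in the law of large numbers for the observed information [2, 13], or rest on quantitative recurrence conditions, as do the expansions in [7, 19]. Polynomial rates in the ergodic theorem follow from moments of hitting times [12]. Recent bounds for studentized sums, such as [5], also assume a rate of weak dependence. The classical order of the error is $T^{-1/2}$.

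We determine how far the theorem of [16] can be made quantitative. Under its assumptions, the Kolmogorov distance decreases faster than every power of $1/\log n$, and nothing better holds for all models: every sequence with this property is eventually a lower bound for some model. If the invariant law only has tail $O(R^{-r})$, the exact worst-case order is $(\log n)^{-r/(2p+2)}$. In a two-point minimax form, the lower bound holds for all estimators, even under continuous observation.

The reason is that moments control the mass of a remote region, but not the time needed to reach it. The assumptions permit a potential barrier of height $R^{2p+2}$ at distance $R$. Up to time $T$, the process then misses the information stored beyond a distance of order $(\log T)^{1/(2p+2)}$.

We also prove that, under the same assumptions, normalization by the observed information restores the order $T^{-1/2}$ up to a power of $\log T$. The preference for observed information goes back to Efron and Hinkley [6], and mixed normal limits are familiar for null recurrent diffusions [8]. Our proof compares the generators corresponding to $\theta$ and to the complex parameter $\theta+i\tau$. This comparison needs no spectral gap.

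Section 2 contains the assumptions and the results. The slowly converging models are constructed in Section 3. The two theorems are proved in Sections 4 and 5.

## 2 Model description and main results

Fix $\theta\ne0$ and $x_0\in\mathbb R$. Under $\mathbf P_\theta$, let
$$X_t=x_0+\theta\int_0^ta(X_s)\,ds+\int_0^tb(X_s)\,dW_s ,$$
where $W$ is a standard Wiener process. Put $c=a/b^2$, $d=a^2/b^2$ and $\varphi_\theta(x)=\exp\{-2\theta\int_0^xc(y)\,dy\}$. The conditions of [16] are the following.

- **(A1)** $|a(x)-a(y)|+|b(x)-b(y)|\le L|x-y|$ for some $L>0$ and all $x,y$.
- **(A2)** $\int_0^\infty\varphi_\theta\,dx=\int_{-\infty}^0\varphi_\theta\,dx=\infty$.
- **(A3)** $G_\theta:=\int_{\mathbb R}(b^2\varphi_\theta)^{-1}dx<\infty$.
- **(A4)** $|b(x)|^{-1}\le K_0(1+|x|^p)$ for some $K_0>0$ and $p\ge0$.

Then $X$ is ergodic with invariant density $\mu=(G_\theta b^2\varphi_\theta)^{-1}$. Let $\xi$ be a random variable with this density.

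- **(A5)** $\mathbf E_\theta|\xi|^r<\infty$ for all $r>0$.
- **(A6)** $a\not\equiv0$.

For $\theta=0$, condition (A1) would give $\mathbf E_\theta|\xi|=\infty$, so (A5) already excludes this value. We shall need only a weaker form of (A5).

- **(A5′)** Either $\mathbf E_\theta|\xi|^r<\infty$ for some $r>0$, or $b$ is bounded.

We write
$$I=\mathbf E_\theta d(\xi),\qquad g=b^2\mu,\qquad S(x)=\int_{x_0}^x\frac{dy}{g(y)} .$$
Thus $I$ is the Fisher information per unit time, and $S$ is a scale function.

Let $0<\alpha<1$, $N=\lfloor n^{1+\alpha}\rfloor$ and $T_n=N/n$. The observed information and the discretized MLE are
$$J_n=\frac1n\sum_{k=1}^{N}d\big(X_{\frac{k-1}n}\big),\qquad 
\hat\theta_n=\frac1{J_n}\sum_{k=1}^{N}c\big(X_{\frac{k-1}n}\big)\big(X_{\frac kn}-X_{\frac{k-1}n}\big),$$
with $\hat\theta_n=0$ if $J_n=0$. Let $\mathcal N$ be the standard normal distribution function, and set
$$\rho_n=\sup_z\Big|\mathbf P_\theta\big(\sqrt{T_nI}\,(\hat\theta_n-\theta)\le z\big)-\mathcal N(z)\Big|,$$
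$$\rho_n^*=\sup_z\Big|\mathbf P_\theta\big(\sqrt{J_n}\,(\hat\theta_n-\theta)\le z\big)-\mathcal N(z)\Big|.$$
Replacing $T_n$ by $n^\alpha$ changes $\rho_n$ by $O(n^{-1-\alpha})$. Theorem 2.1 of [16] states that $\rho_n\to0$ under (A1)–(A6).

Below, $C$ and $\gamma$ denote positive constants whose values may change. They depend only on the model, $\theta$, $x_0$, $\alpha$ and, where present, the function $\Psi$.

**Theorem 2.1.** *Let $\theta\neq0$ and $0<\alpha<1$. Assume (A1)–(A4), (A5′) and (A6). Then $0<I<\infty$, and for all $n\ge2$,*

(i) $\rho_n\le C\,\mathbf P_\theta\big(|\xi|>\gamma(\log n)^{1/(2p+2)}\big)+Cn^{-\alpha/6}$,

(ii) $\rho_n^*\le Cn^{-\alpha/2}(\log n)^7$.

We do not claim that the exponents $\alpha/6$ and $7$ are optimal. The first term in (i), however, is sharp.

**Theorem 2.2.** *Let $\theta\ne0$, $x_0\in\mathbb R$ and $p\ge0$. Let $\Psi\colon[0,\infty)\to(0,1]$ be nonincreasing, with $\Psi(R)\ge e^{-R}$ and $\Psi(\infty)=0$. There exist coefficients $a,b\in C^\infty$ that satisfy (A1)–(A4) and (A6), with all derivatives of positive order bounded, $b$ bounded, and $b\equiv1$ if $p=0$, such that:*

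(i) *$\mathbf P_\theta(|\xi|>R)\le C\Psi(R)$ for all $R\geq 0$;*

(ii) *for every $\alpha\in(0,1)$ and all large $n$,*
$$\rho_n\ge\gamma\,\Psi\big(C(\log n)^{1/(2p+2)}\big);$$

(iii) *for all large $T$ and every estimator $\tilde\theta$ based on $\{X_t,\ 0\le t\le T\}$,*
$$\max_{\vartheta\in\{\theta,\ \theta+(TI)^{-1/2}\}}\ \sup_z\Big|\mathbf P_\vartheta\big(\sqrt{TI}\,(\tilde\theta-\vartheta)\le z\big)-\mathcal N(z)\Big|\ge\gamma\,\Psi\big(C(\log T)^{1/(2p+2)}\big).$$

In (iii), $I$ is computed at $\theta$, as is usual for local alternatives; see also Remark 5.1.

**Corollary 2.3.** *Fix $\theta\ne0$ and $0<\alpha<1$, and consider models satisfying (A1)–(A4) and (A6).*

(i) *Under (A5), $\rho_n=O((\log n)^{-k})$ for every $k$. Conversely, if $\varepsilon_n>0$ and $\varepsilon_n=O((\log n)^{-k})$ for every $k$, then some model with $b\equiv1$ satisfies (A5) and has $\rho_n\ge\varepsilon_n$ for all large $n$.*

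(ii) *If $\mathbf P_\theta(|\xi|>R)=O(R^{-r})$ with $r>0$, then $\rho_n=O((\log n)^{-r/(2p+2)})$. For all $r>0$ and $p\ge0$, some such model has $\rho_n\asymp(\log n)^{-r/(2p+2)}$.*

(iii) *For every positive sequence $\varepsilon_n\to0$, some model with $b\equiv1$ has $\rho_n\to0$ and $\rho_n\ge\varepsilon_n$ for all large $n$.*

*Proof.* The upper bounds follow from Theorem 2.1(i). For the lower bound in (ii), apply Theorem 2.2 with $\Psi(R)=\max\{e^{-R},(1+R)^{-r}\}$. For (i) and (iii), take $p=0$ and
$$\Psi(R)=\max\Big\{e^{-R},\ \sup_{n:\ \log n\ge R}\min\{1,\sqrt{\varepsilon_n}\}\Big\}.$$
For large $n$ we get $\rho_n\ge\gamma\Psi(\log n)\ge\gamma\sqrt{\varepsilon_n}\ge\varepsilon_n$. In case (i), $\Psi$ decreases faster than every power, so (A5) holds. ∎

**Remark 2.4.** The third model simulated in [16] has $a(x)=-x/(1+x^2)$, $b=1$ and $\theta=2$. Its invariant density is proportional to $(1+x^2)^{-2}$, so (A5) fails. This model is covered by Theorem 2.1.

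## 3 Some examples of slow convergence

We now construct the models of Theorem 2.2. They have Gaussian wells at distances of order $2^j$, separated by high barriers.

Let $\Pi_j=[\frac78\,2^j,\frac98\,2^j]$, and let $\Pi_j'$ be the gap between $\Pi_j$ and $\Pi_{j+1}$. Choose smooth functions $\omega\ge0$ and $b_0>0$ on $(0,\infty)$ such that
$$\omega(2x)=4\omega(x),\qquad b_0(2x)=2^{-p}b_0(x).$$
We require that $\omega(x)=(x-1)^2$ and $b_0(x)=1$ on $\Pi_0$, and that $\omega$ vanishes only at the points $2^j$. If $p=0$, take $b_0\equiv1$.

For $j\ge0$, put
$$w_j=\Psi(2^{j+2})-\Psi(2^{j+3})+e^{-2^{j+2}},\qquad \psi_j=-\log(2^{-jp}w_j).$$
Then $-1\le\psi_j\le C2^j$ and
$$\Psi(2^{j+2})\le\sum_{i\ge j}w_i\le3\Psi(2^{j+2}).\tag{3.1}$$
Fix a smooth $\chi_0\colon[1,2]\to[0,1]$ that equals $0$ on $[1,\frac98]$ and $1$ on $[\frac74,2]$. On $[2^j,2^{j+1}]$, define
$$\psi(x)=\psi_j+(\psi_{j+1}-\psi_j)\chi_0(2^{-j}x),\qquad U(x)=\frac{\omega(x)}{b_0(x)^2}+\psi(x).$$
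Extend $U$ and $b_0$ from $[1,\infty)$ to smooth functions on $\mathbb R$, with $U=0$ and $b_0=1$ on $(-\infty,\frac12]$. We keep $b_0>0$, and $b_0\equiv1$ if $p=0$. For a number $A\ge1$, set
$$b(x)=b_0(|x|-A),\qquad a(x)=-\frac{b(x)^2}{2\theta}\,\frac{d}{dx}U(|x|-A).\tag{3.2}$$

**Lemma 3.1.** *If $A$ is large enough, then the coefficients (3.2) have the regularity stated in Theorem 2.2 and satisfy (A1)–(A4) and (A6). Moreover:*

(i) *$\mathbf P_\theta(|\xi|>R)\le C\Psi(R)$;*

(ii) *there are $\varepsilon>0$ and $R_0>|x_0|$ such that $\int_x^\infty(d-I)\mu\,dy\ge\varepsilon\int_x^\infty\mu\,dy$ for all $x\ge R_0$;*

(iii) *$\mathbf P_\theta(S(\xi)>T^2)\ge\gamma\Psi\big(C(\log T)^{1/(2p+2)}\big)$ for all large $T$.*

*Proof.* The function $f=b_0^2(\omega/b_0^2)'$ satisfies $f(2x)=2f(x)$ on $[1,\infty)$, so its derivatives of positive order are bounded there. The functions $b_0$ and $\psi'$ are bounded together with all their derivatives, and $b_0(x)\asymp x^{-p}$ for $x\geq1$. This gives the stated regularity, (A1) and (A4). Condition (A6) is obvious. Since $\varphi_\theta(x)=e^{U(|x|-A)}$ and $U$ is bounded below, (A2) holds.

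Put $\nu=e^{-U}/b_0^2$ and $d_0=(b_0U'/(2\theta))^2$. These functions do not depend on $A$. On $\Pi_j$, the substitution $y=2^{jp}(x-2^j)$ gives
$$\nu(x)\,dx=w_je^{-y^2}dy,\qquad d_0(x)=y^2/\theta^2,\qquad |y|\le y_j:=2^{j(p+1)-3}.$$
Hence $w_j\le\int_{\Pi_j}\nu\,dx\le2w_j$ for $j\ge4$. By scaling, there is $\gamma_0>0$ such that
$$U\ge\gamma_02^{j(2p+2)}-1\quad\text{on }\Pi_j'.\tag{3.3}$$
The functions $d_0$ and $1/b_0$ grow at most polynomially, and $w_{j+1}\ge e^{-2^{j+3}}$. So there is $j_0\ge4$ such that
$$\int_{\Pi_j'}(1+d_0)\nu\,dx\le w_{j+1},\qquad j\ge j_0.\tag{3.4}$$
Thus (A3) holds, $\mu(x)=\nu(|x|-A)/G_\theta$, $d(x)=d_0(|x|-A)$, and
$$I=\frac{\int_0^\infty d_0\nu\,dx}{A+\int_0^\infty\nu\,dx}.$$
Fix $A$ so large that $I\le1/(400\theta^2)$.

(i) Let $R$ be large and $2^j\le R/2<2^{j+1}$. By (3.1) and (3.4),
$$\mathbf P_\theta(|\xi|>R)\le C\sum_{i\ge j}w_i\le C\Psi(2^{j+2})\le C\Psi(R).$$

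(ii) For $j\ge4$ and $|t|\le y_j$,
$$\int_t^{y_j}y^2e^{-y^2}dy\ge\frac1{100}\int_t^{y_j}e^{-y^2}dy.$$
This is clear for $t\ge1$. For $t<1$, the left-hand side is at least $e^{-4}>\sqrt\pi/100$. By (3.4), for $x\ge2^{j_0}$ at least half of $\int_x^\infty\nu$ comes from the wells. Therefore $\int_x^\infty d_0\nu\ge(200\theta^2)^{-1}\int_x^\infty\nu$, and (ii) holds with $\varepsilon=1/(400\theta^2)$.

(iii) Let $j$ be the least integer with $\gamma_02^{j(2p+2)}\ge3\log T$. By (3.3), $1/g\ge G_\theta T^3/e$ on $A+\Pi_j'$. For large $T$, it follows that $S>T^2$ to the right of this interval. Hence
$$\mathbf P_\theta(S(\xi)>T^2)\ge G_\theta^{-1}\sum_{i>j}w_i\ge G_\theta^{-1}\Psi(2^{j+3}).$$
It remains to note that $2^{j+3}\le C(\log T)^{1/(2p+2)}$. ∎

## 4 Proof of Theorem 2.1

Throughout this section, the assumptions of Theorem 2.1 hold, and $T$ and $n$ are sufficiently large. We omit the subscript $\theta$. Changing the sign of $W$ if necessary, we assume that $b>0$. Put
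$$u=\frac ab,\qquad M_t=\int_0^tu(X_s)\,dW_s,\qquad V_t=\int_0^td(X_s)\,ds,\qquad \underline t=\frac{\lfloor nt\rfloor}n .$$
If $J_n>0$, then $\hat\theta_n-\theta=\tilde M_n/J_n$, where, with $T=T_n$,
$$\tilde M_n=M_T+\int_0^T\big(c(X_{\underline t})-c(X_t)\big)b(X_t)\,dW_t+\theta\int_0^Tc(X_{\underline t})\big(a(X_t)-a(X_{\underline t})\big)dt.\tag{4.1}$$
We shall use the following identities, valid almost everywhere:
$$g'=2\theta cg=2\theta a\mu,\qquad bu'=a'-ub',\qquad b^2c'=a'-2ub'.\tag{4.2}$$
For standard facts of stochastic calculus we refer to [17].

**Lemma 4.1.** *We have $0<I<\infty$, and $\int_{|x|>2R}d(x)\mu(x)\,dx\le C\,\mathbf P(|\xi|>R)$ for $R\ge1$.*

*Proof.* Let $\chi\colon\mathbb R\to[0,1]$ be Lipschitz and compactly supported, with $|b\chi'|\le C$. By (4.2) and integration by parts,
$$2\theta\int\chi^2u^2\mu\,dx=\int\chi^2cg'\,dx=-\int\big[2\chi u\,b\chi'+\chi^2(a'-2ub')\big]\mu\,dx .$$
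The modulus of the right-hand side is at most
$$C\int_{\chi>0}(1+\chi|u|)\mu\,dx\le|\theta|\int\chi^2u^2\mu\,dx+C\,\mathbf P(\chi(\xi)>0).$$
Hence $\int\chi^2u^2\mu\,dx\le C\,\mathbf P(\chi(\xi)>0)$.

Let $\chi_R(x)=\min\{1,(|x|/R-1)^+\}$. Since $b$ grows at most linearly, $|b\chi_R'|\le C$ uniformly in $R\ge1$. Take first $\chi=1-\chi_{R'}$, then $\chi=\chi_R(1-\chi_{R'})$, and let $R'\to\infty$. Positivity of $I$ follows from (A6). ∎

**Lemma 4.2.** *For all $x$,*

(i) $|S(x)|\le\exp\{C(1+|x|)^{2p+2}\}$,

(ii) $|\log g(x)|+|u(x)|\le C\log(2+|S(x)|)$.

*Proof.* By (A1) and (A4), $|c(x)|\le C(1+|x|)^{2p+1}$, which gives (i).

For $R\ge1+|x_0|$, the Cauchy–Schwarz inequality yields
$$S(2R)\,\mathbf P(\xi>R)\ge\Big(\int_R^{2R}\frac{dy}{b(y)}\Big)^2 .$$
The right-hand side is at least $\gamma$, and it is at least $\gamma R^2$ if $b$ is bounded. The negative half-line is treated in the same way. So in both cases of (A5′), $|x|\le C(1+|S(x)|)^C$.

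Integrating $g'=2\theta a\mu$ and $(1/g)'=-2\theta cS'$ from $x_0$ to $x$, we get
$$g(x)\le C(1+|x|),\qquad 1/g(x)\le C(1+|x|)^{2p+1}(1+|S(x)|).$$
This proves the bound for $\log g$.

To bound $u$, we may assume that $|u(x)|\ge2$ and $|x-x_0|\ge b(x_0)/L$. Then there is a point $x'$ between $x_0$ and $x$ with $|x-x'|=b(x)/(2L)$. Between $x'$ and $x$ we have $|a(y)-a(x)|\le|a(x)|/4$ and $b(y)\le3b(x)/2$. Consequently,
$$|\log g(x)-\log g(x')|=2|\theta|\,\Big|\int_{x'}^xc\,dy\Big|\ge\frac{|\theta|\,|u(x)|}{3L}.$$
Since $|S(x')|\le|S(x)|$, the bound for $u$ follows. ∎

The process $Y=S(X)$ is a local martingale with $Y_0=0$ and $d\langle Y\rangle_t=dt/(g\mu)(X_t)$. Let $\ell_T^y$ be its local time. The occupation times formula becomes
$$\int_0^Tf(X_t)\,dt=\int f(x)\,\ell_T^{S(x)}\mu(x)\,dx,\qquad f\ge0.\tag{4.3}$$
Put $m(x)=\mathbf E\ell_T^{S(x)}$. Let $\sigma$ be the exit time of $X$ from the bounded interval $D=\{|S|<T^2\}$, and let $\Omega_T=\{\sigma>T\}$.

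**Lemma 4.3.**

(i) *The function $m$ is nondecreasing on $(-\infty,x_0]$ and nonincreasing on $[x_0,\infty)$. Moreover, $|m(x)-m(y)|\le2|S(x)-S(y)|$ and $T\le m(x_0)\le CT$.*

(ii) *$\mathbf P(\Omega_T^c)\le C/T$ and $\mathbf EV_T\le CT$.*

(iii) *$\mathbf E|V_T/T-I|\le CT^{-1/4}+C\int_{|S|>\sqrt T}(1+d)\mu\,dx$.*

*Proof.* Let $\sigma_k=\inf\{t:|Y_t|\ge k\}$. By Tanaka's formula, $\mathbf E\ell^y_{T\wedge\sigma_k}$ equals $2\mathbf E(Y_{T\wedge\sigma_k}-y)^+$ for $y\ge0$ and $2\mathbf E(y-Y_{T\wedge\sigma_k})^+$ for $y\le0$. This function of $y$ is monotone on each half-line and has Lipschitz constant at most $2$. By (4.3),
$$T\ge\big(\mathbf E\ell^0_{T\wedge\sigma_k}-2\big)\,\mathbf P(|S(\xi)|\le1).$$
Letting $k\to\infty$ and using $\int m\mu\,dx=T$, we obtain (i).

Next, $k\,\mathbf P(\sigma_k\le T)\le\mathbf E|Y_{T\wedge\sigma_k}|\le m(x_0)$ and $\mathbf EV_T\le I\,m(x_0)$. With $k=T^2$, this gives (ii).

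For $y>0$, Tanaka's formula also gives
$$\tfrac12(\ell_T^0-\ell_T^y)=Y_T^+-(Y_T-y)^+-\int_0^T\mathbb 1_{\{0<Y_t\le y\}}\,dY_t .$$
The difference of the first two terms on the right lies in $[0,y]$. The stochastic integral has second moment $\int_0^y\mathbf E\ell_T^z\,dz\le CTy$. The case $y<0$ is analogous. Thus $\mathbf E|\ell_T^y-\ell_T^0|$ is at most $CT^{3/4}$ for $|y|\le\sqrt T$, and it is at most $CT$ for all $y$. Now (iii) follows from
$$V_T-IT=\int(d(x)-I)\big(\ell_T^{S(x)}-\ell_T^0\big)\mu(x)\,dx .\qquad∎$$

By Lemma 4.2, we can fix a constant $C_0\ge\max\{1,I^{-1/2}\}$ such that
$$|u|+|\theta^{-1}\log g|\le K:=C_0\log T\quad\text{on }\overline D .\tag{4.4}$$
For $\tau\in\mathbb R$ and $\lambda\in\mathbb C$, define
$$\mathcal E_t=\exp\{i\tau M_t+\tfrac12\tau^2V_t-\lambda V_t\},\qquad F(\tau,\lambda)=\mathbf E[\mathcal E_T;\Omega_T],$$
$$\varkappa(\lambda)=T^{-1/2}+(1+|\lambda|T)^{-1/2}.$$
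The next lemma replaces the mixing assumption.

**Lemma 4.4.** *Let $0<\delta\le\frac14$, $|\tau|\le\delta/(2K)$, $\lambda\neq0$ and $|\arg\lambda|\le\frac\pi2-4\delta$. Then*
$$|F(0,\lambda)|\le C\delta^{-3/2}\varkappa(\lambda),\qquad |F(\tau,\lambda)-F(0,\lambda)|\le C|\tau|K\delta^{-5/2}\varkappa(\lambda).$$

*Proof.* Put $\phi=\tau\theta^{-1}\log g$, so that $|\phi|\le|\tau|K\le\delta/2$ on $D$. Let $\zeta$ belong to the sector $\Sigma=\{\zeta\ne0:|\arg\zeta|\le\frac\pi2+\delta\}$. On the complex Sobolev space $H_0^1(D)$, consider the form and the equivalent norm
$$\mathcal B_\tau(f,h)=\int_De^{i\phi}\Big[\tfrac12gf'\bar h'+(\zeta+\lambda d)\mu f\bar h\Big]dx,$$
$$\|f\|^2=\int_D\Big[\tfrac12g|f'|^2+(|\zeta|+|\lambda|d)\mu|f|^2\Big]dx .$$
The numbers $0$, $\arg\zeta$ and $\arg\lambda$ lie in an interval of length $\pi-3\delta$. Hence all terms of the integrand of $\mathcal B_\tau(f,f)$ lie in one angle of opening $\pi-2\delta$, and
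$$|\mathcal B_\tau(f,f)|\ge\sin\delta\,\|f\|^2 .$$
Also, $\int_D|h|\mu\,dx\le|\zeta|^{-1/2}\|h\|$. By the Lax–Milgram lemma, there is a unique $f_\tau\in H^1_0(D)$ such that $\mathcal B_\tau(f_\tau,h)=\int_De^{i\phi}\bar h\mu\,dx$ for all $h$. It is analytic in $\zeta$, because the form is affine in $\zeta$. Moreover,
$$\mathcal B_\tau(f_\tau-f_0,h)=\int_D(e^{i\phi}-1)\bar h\mu\,dx-(\mathcal B_\tau-\mathcal B_0)(f_0,h).$$
It follows that
$$\|f_\tau\|\le C\delta^{-1}|\zeta|^{-1/2},\qquad \|f_\tau-f_0\|\le C|\tau|K\delta^{-2}|\zeta|^{-1/2}.\tag{4.5}$$

Fix a compact interval $D_0\ni x_0$ with $\int_{D_0}d(x)\mu(x)\,dx>0$. For large $T$ it lies in $D$. For $y\in D_0$ we have $|f(x_0)|^2\le2|f(y)|^2+C\|f\|^2$. Averaging over $D_0$ with the weight $(|\zeta|+|\lambda|d)\mu$, we get
$$|f(x_0)|\le C\big(1+(|\zeta|+|\lambda|)^{-1/2}\big)\|f\|\le C\sqrt T\,\varkappa(\lambda)\|f\|\quad\text{if }|\zeta|\ge1/T.\tag{4.6}$$

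By (4.2), $(ge^{i\phi})'=2(\theta+i\tau)a\mu e^{i\phi}$. Therefore $f_\tau\in C^2(\overline D)$ and
$$\tfrac12b^2f_\tau''+(\theta+i\tau)af_\tau'-(\zeta+\lambda d)f_\tau=-1,\qquad f_\tau|_{\partial D}=0.$$
Apply Itô's formula to $e^{-\zeta t}\mathcal E_tf_\tau(X_t)$ up to time $\sigma$. Since $|\mathcal E_t|\le e^t$ for $t\le\sigma$, we obtain
$$f_\tau(x_0)=\int_0^\infty e^{-\zeta t}\,\mathbf E[\mathcal E_t;\,t<\sigma]\,dt,\qquad\operatorname{Re}\zeta>1 .$$

Let $\Gamma$ be the boundary of $\Sigma\cap\{|\zeta|\ge1/T\}$, oriented upwards. Then
$$\mathbf E[\mathcal E_t;\,t<\sigma]=\frac1{2\pi i}\int_\Gamma e^{\zeta t}f_\tau(x_0)\,d\zeta,\qquad t>0.$$
Indeed, $f_\tau(x_0)=O(|\zeta|^{-1/2})$ at infinity in $\Sigma$. By Fubini's theorem and Cauchy's formula, the two sides have the same Laplace transform, and both are right-continuous in $t$.

Finally, $\int_\Gamma|e^{\zeta T}|\,|\zeta|^{-1/2}|d\zeta|\le C(\delta T)^{-1/2}$. Taking $t=T$ and using (4.5) and (4.6), we get both estimates. ∎

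Lemma 4.4 with $\delta=\frac14$ and $\lambda=1/v$, together with Lemma 4.3(ii), gives
$$\mathbf P(V_T\le v)\le eF(0,1/v)+C/T\le C\sqrt{v/T},\qquad v\ge1.\tag{4.7}$$
Let $\eta$ be a standard normal variable independent of $X$. For any Borel function $q$, any $x$ and any $h\ge1$, conditioning on $V_T$ and using (4.7), we obtain
$$\begin{aligned}\mathbf P\big(x\le\eta\sqrt{V_T}-q(V_T)\le x+h\big)&\le\mathbf E\min\{1,hV_T^{-1/2}\}\\&\le\int_0^1\min\Big\{1,\frac{Ch}{y\sqrt T}\Big\}dy\le\frac{ChK}{\sqrt T}.\end{aligned}\tag{4.8}$$
Define
$$\Delta(q)=\sup_x\Big|\mathbf P\big(M_T-q(V_T)\le x\big)-\mathbf P\big(\eta\sqrt{V_T}-q(V_T)\le x\big)\Big| .$$

**Lemma 4.5.**

(i) *If $q(v)=z\sqrt v$ and $|z|\le K$, then $\Delta(q)\le CK^7T^{-1/2}$.*

(ii) *If $q(v)=zv$ and $|z|\le KT^{-1/2}$, then $\Delta(q)\le CT^{-1/6}$.*

*Proof.* We use the smoothing inequality in the following form [15, Ch. V, Thm. 1]. Let $F_1$ and $F_2$ be the distribution functions of two finite measures of equal mass, and let $\hat\Delta$ be the difference of their Fourier transforms. Then, for every $\tau_1>0$ and an absolute constant $C$,
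$$\sup|F_1-F_2|\le C\int_0^{\tau_1}\frac{|\hat\Delta(\tau)|}\tau\,d\tau+C\sup_x\big(F_2(x+1/\tau_1)-F_2(x)\big).$$
Apply it to the two laws restricted to $\Omega_T$, with $\tau_1=1/(32K^2)$. By (4.8) and Lemma 4.3(ii),
$$\Delta(q)\le C\int_0^{\tau_1}\frac{|\hat\Delta(\tau)|}\tau\,d\tau+\frac{CK^3}{\sqrt T},\tag{4.9}$$
where
$$\hat\Delta(\tau)=\mathbf E\big[(e^{i\tau M_T}-e^{-\tau^2V_T/2})\,e^{-i\tau q(V_T)};\Omega_T\big].$$
Write $\tilde F(\lambda)=F(\tau,\lambda)-F(0,\lambda)$.

(i) Let $\delta=1/(16K)$ and $H(y)=e^{-y/2}(e^{-iz\sqrt y}-1)$. In the sector $|\arg y|\le8\delta$ we have $|\operatorname{Im}(z\sqrt y)|\le\sqrt{|y|}/4$, and hence
$$|H(y)|\le CK\sqrt{|y|}\,e^{-|y|/4}.$$
For imaginary $\lambda$, put $\hat H(\lambda)=\int_0^\infty e^{\lambda y}H(y)\,dy$. Turning the ray of integration to $\arg y=\pm8\delta$ continues $\hat H$ analytically to the sectors $\frac\pi2-4\delta\le\pm\arg\lambda\le\frac\pi2$. There $\operatorname{Re}(\lambda y)\le-\delta|\lambda y|$, so
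$$|\hat H(\lambda)|\le CK(1+\delta|\lambda|)^{-3/2}.$$
Let $\Gamma'$ consist of the rays $\arg\lambda=\pm(\frac\pi2-4\delta)$, oriented upwards. Fourier inversion and Cauchy's theorem give
$$H(y)=\frac1{2\pi i}\int_{\Gamma'}e^{-\lambda y}\hat H(\lambda)\,d\lambda,\qquad y\ge0.$$
Since $e^{-\tau^2v/2-i\tau z\sqrt v}=e^{-\tau^2v/2}+H(\tau^2v)$ and $V_T$ is bounded on $\Omega_T$, Fubini's theorem yields
$$\hat\Delta(\tau)=\tilde F(\tau^2/2)+\frac1{2\pi i}\int_{\Gamma'}\tilde F(\tau^2\lambda)\hat H(\lambda)\,d\lambda .$$
For $0<\tau\le1$,
$$\varkappa(\tau^2\lambda)\le2(1+|\lambda|^{-1/2})\min\{1,(\tau\sqrt T)^{-1}\},$$
and $\int_{\Gamma'}(1+|\lambda|^{-1/2})|\hat H(\lambda)|\,|d\lambda|\le CK^2$. So Lemma 4.4 gives
$$|\hat\Delta(\tau)|/\tau\le CK^{11/2}\min\{1,(\tau\sqrt T)^{-1}\},\qquad 0<\tau\le\tau_1.$$
Substituting this into (4.9) proves (i).

(ii) Here $\hat\Delta(\tau)=\tilde F(\tau^2/2+i\tau z)$. For $0<\tau\le\tau_1$ and large $T$, Lemma 4.4 applies with $\delta=\frac1{16}\min\{1,\tau\sqrt T/K\}$. It gives
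$$|\hat\Delta(\tau)|/\tau\le CK\min\{1,(\tau\sqrt T)^{-1}\}+CK^{7/2}(\tau\sqrt T)^{-5/2}.$$
We use this bound for $\tau\ge T^{-7/10}$. For smaller $\tau$, we use
$$|\hat\Delta(\tau)|/\tau\le\mathbf E|M_T|+\tau\,\mathbf EV_T\le C\sqrt T.$$
The integral in (4.9) is then at most $CK^{7/2}T^{-1/5}\le CT^{-1/6}$. ∎

**Lemma 4.6.** *Let $T=T_n$. With probability at least $1-C/T$,*
$$|\tilde M_n-M_T|\le1\qquad\text{and}\qquad|\sqrt{J_n}-\sqrt{V_T}|\le1.$$

*Proof.* Note that $K\asymp\log n$ and $K^3\sqrt{T/n}\to0$. Let $\Lambda(x)=\int_{x_0}^xdy/b(y)$. By the Itô–Tanaka formula,
$$Z_t:=\Lambda(X_t)=W_t+\int_0^t\beta(X_s)\,ds,\qquad\beta=\theta u-b'/2,$$
and $|\beta|\le CK$ on $D$. Let $\Omega'$ be the subset of $\Omega_T$ on which $|W_t-W_{\underline t}|\le Kn^{-1/2}$ for all $t\le T$. Then $\mathbf P(\Omega')\ge1-C/T$, and on $\Omega'$ we have $|Z_t-Z_{\underline t}|\le\epsilon:=CKn^{-1/2}$.

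The function $\log b\circ\Lambda^{-1}$ has Lipschitz constant $L$. So, on $\Omega'$, every $y$ between $x=X_{\underline t}$ and $X_t$ satisfies $\frac12\le b(y)/b(x)\le2$ and $|y-x|\le2b(x)\epsilon$. Define $f$ by
$$f(\Lambda(x))=\int_{x_0}^xc\,a'\,\mathbb 1_D\,dy.$$
Then $|f'|\le LK$. By (4.2) and (4.4), on $\Omega'$,
$$|u(X_t)-u(X_{\underline t})|+|c(X_t)-c(X_{\underline t})|\,b(X_t)\le CK\epsilon,\tag{4.10}$$
$$\big|c(X_{\underline t})(a(X_t)-a(X_{\underline t}))-(f(Z_t)-f(Z_{\underline t}))\big|\le CK\epsilon^2.\tag{4.11}$$
By (4.10) and the triangle inequality in $L^2[0,T]$, we get $|\sqrt{J_n}-\sqrt{V_T}|\le CK\epsilon\sqrt T\to0$.

Every continuous local martingale $M'$ with $M'_0=0$ satisfies
$$\mathbf P\big(|M'_T|\ge K\sqrt v,\ \langle M'\rangle_T\le v\big)\le2e^{-K^2/2}\le C/T,\qquad v>0.\tag{4.12}$$
So, outside an event of probability $C/T$, the second term on the right of (4.1) is at most $CK^2\epsilon\sqrt T\to0$ in modulus. By (4.11), and since $K\epsilon^2T\to0$, it remains to estimate $\int_0^T(f(Z_t)-f(Z_{\underline t}))\,dt$.

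We use a semigroup estimate for Riemann sums of the kind found in [1, 9]. Let $Q_t$ be the heat semigroup. Itô's formula gives
$$f(Z_t)=Q_tf(0)+\int_0^tQ_{t-s}f'(Z_s)\,dZ_s.$$
By the stochastic Fubini theorem,
$$\int_0^T\big(f(Z_t)-f(Z_{\underline t})\big)dt=\int_0^T\big(Q_tf(0)-Q_{\underline t}f(0)\big)dt+\int_0^Th_s\,dZ_s,$$
where
$$h_s=\int_s^T\big(Q_{t-s}f'(Z_s)-\mathbb 1_{\{\underline t>s\}}Q_{\underline t-s}f'(Z_s)\big)dt.$$
We have $|\partial_tQ_tf|\le CKt^{-1/2}$ and $|\partial_tQ_tf'|\le CK/t$. The first bound shows that the deterministic term is at most $CK\sqrt T/n$ in modulus. Splitting the integral for $h_s$ at $s+2/n$ and using the second bound, we get $|h_s|\le CK^2/n$. Hence $|\int_0^Th_s\beta(X_s)\,ds|\le CK^3T/n$ on $\Omega_T$. By (4.12), $|\int_0^Th_s\,dW_s|\le CK^3\sqrt T/n$ outside an event of probability $C/T$. All these bounds tend to zero. ∎

We can now prove Theorem 2.1. Let $T=T_n$ and $v_T=V_T/(TI)$. By monotonicity of distribution functions, it suffices to consider $|z|\le\log T$.

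By (4.7) and Lemmas 4.3 and 4.6, with probability at least $1-CT^{-1/2}$ the bounds of Lemma 4.6 hold and $1<V_T\le K^2T$. On this event, $J_n>0$ and $|J_n-V_T|\le3K\sqrt T$. Putting $z'=z/\sqrt{TI}$, we also have there
$$\big|(\tilde M_n-z\sqrt{J_n})-(M_T-z\sqrt{V_T})\big|\le2K,$$
$$\big|(\tilde M_n-z'J_n)-(M_T-z'V_T)\big|\le4K^2 .$$
The first inequality, Lemma 4.5(i), (4.7) and (4.8) give
$$\big|\mathbf P\big(\sqrt{J_n}(\hat\theta_n-\theta)\le z\big)-\mathcal N(z)\big|\le CK^7T^{-1/2}.$$
This proves part (ii).

In the same way, the second inequality and Lemma 4.5(ii) give
$$\big|\mathbf P\big(\sqrt{TI}(\hat\theta_n-\theta)\le z\big)-\mathbf E\,\mathcal N(z\sqrt{v_T})\big|\le CT^{-1/6}.\tag{4.13}$$
Since $\sup_z|\mathcal N(z\sqrt v)-\mathcal N(z)|\le C|v-1|$, Lemma 4.3(iii) yields
$$\rho_n\le CT^{-1/6}+C\int_{|S|>\sqrt T}(1+d)\mu\,dx .$$
By Lemma 4.2(i), the domain of integration is contained in $\{|x|>2\gamma(\log n)^{1/(2p+2)}\}$. Lemma 4.1 now gives part (i). ∎

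## 5 Proof of Theorem 2.2

Take the model of Lemma 3.1. Part (i) has already been proved. Since $b$ is bounded, the results of Section 4 apply.

We first show that the expected information falls short of $TI$. By (4.3),
$$TI-\mathbf EV_T=\int(d(x)-I)\big(m(x_0)-m(x)\big)\mu(x)\,dx.$$
By Lemma 4.3(i), $|m(x_0)-m(x)|\le C$ for $|x|\le R_0$. So, with a bounded error, we may discard the interval $[-R_0,R_0]$ and replace $m(x_0)$ by $m(\pm R_0)$ on the two remaining half-lines.

On $[R_0,\infty)$ the measure $-dm$ is nonnegative. Fubini's theorem and Lemma 3.1(ii) give
$$\begin{aligned}\int_{R_0}^\infty(d-I)\big(m(R_0)-m\big)\mu\,dx&=\int_{R_0}^\infty\Big(\int_y^\infty(d-I)\mu\,dx\Big)\big(-dm(y)\big)\\
&\ge\varepsilon\int_{R_0}^\infty\big(m(R_0)-m\big)\mu\,dx\\
&\ge\varepsilon\int_{S>T^2}\big(m(R_0)-m\big)\mu\,dx .\end{aligned}$$
Here $m(R_0)\ge T-C$, and by (4.3), $\int_{S>T^2}m\mu\,dx\le T\,\mathbf P(\Omega_T^c)\le C$. Since $d$ and $\mu$ are even, the same argument shows that the left half-line contributes a nonnegative amount. Thus
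$$TI-\mathbf EV_T\ge\varepsilon T\,\mathbf P(S(\xi)>T^2)-C.$$
Let $\Psi_T=\Psi(C(\log T)^{1/(2p+2)})$, with the constant from Lemma 3.1(iii). Since $\Psi_T\ge e^{-C\sqrt{\log T}}$, we have $T^{-1/6}=o(\Psi_T)$. Therefore, for large $T$,
$$\mathbf Ev_T\le1-\gamma\Psi_T .\tag{5.1}$$

(ii) Let $T=T_n$. The function $v\mapsto\mathcal N(\sqrt v)$ is concave. By (4.13), Jensen's inequality and (5.1),
$$\mathbf P\big(\sqrt{TI}(\hat\theta_n-\theta)\le1\big)\le\mathcal N\big(\sqrt{\mathbf Ev_T}\big)+CT^{-1/6}\le\mathcal N(1)-\gamma\Psi_T .$$
As $T_n\le n$ and $\Psi$ is nonincreasing, (ii) follows.

(iii) Put $z=(TI)^{-1/2}$ and $\Xi=M_T-zV_T/2$. Since $V_T$ is finite under both $\mathbf P_\theta$ and $\mathbf P_{\theta+z}$, the two laws of the path on $[0,T]$ are equivalent, and $d\mathbf P_{\theta+z}/d\mathbf P_\theta=e^{z\Xi}$; see [11, Ch. 7].

Denote the maximum in (iii) by $\rho$, and let $B=\{\tilde\theta\le\theta+z/2\}$. Then
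$$2\mathcal N(\tfrac12)-1-2\rho\le\mathbf P_\theta(B)-\mathbf P_{\theta+z}(B)\le\mathbf E_\theta(1-e^{z\Xi})^+ .$$
The last expectation equals $\int_0^\infty\mathbf P_\theta(z\Xi\le-t)e^{-t}dt$. By Lemma 4.5(ii), it differs by at most $CT^{-1/6}$ from
$$\mathbf E\big(1-e^{\eta\sqrt{v_T}-v_T/2}\big)^+=2\,\mathbf E\,\mathcal N\big(\tfrac12\sqrt{v_T}\big)-1 .$$
By Jensen's inequality and (5.1), this is at most $2\mathcal N(\frac12)-1-\gamma\Psi_T$. Hence $\rho\ge\gamma\Psi_T$ for large $T$. ∎

**Remark 5.1.** If $\Psi(R)=O(R^{-r})$ for some $r>0$, then $w_j=O(2^{-jr})$. The computations in Lemma 3.1 then give $\int_0^\infty(1+d_0)e^{\delta U}\nu\,dx<\infty$ for small $\delta>0$. So the Fisher information is a smooth function of the parameter near $\theta$. In this case, Theorem 2.2(iii) remains true with $I$ computed at $\vartheta$.
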